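# A Short Proof of the Transfer Bound for Cascade Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note considers a policy that is trained on a reduced-order model and then runs on a cascade system through a stable inner loop. Rabiei, Mishra and Paternain bounded the resulting change in discounted return by comparing the distributions of entire trajectories. We give a proof in two steps: sum the Bellman equation along the deployed trajectory, then sum the stability inequality. The bound as originally printed is false, because two of its coefficients are incorrect. We prove it with corrected coefficients under the same assumptions and show that they cannot be lowered. In particular, our result implies the printed inequality for every choice of parameters for which that inequality is valid.

## I. Introduction

Reinforcement learning (RL) is cheaper on a small model than on a detailed one, and cascade systems come with a natural small model. An inner state, such as the attitude of a quadrotor, is regarded as an input during training. At deployment, a classical controller makes that state follow the values the policy requests. The question is how much return is lost to imperfect tracking.

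Rabiei, Mishra and Paternain [1, Theorem 1] address this question in three stages. They average out the inner state and bound the worst-case error of the resulting time-varying kernel. They propagate this error by induction to the laws of whole trajectories. Finally, they expand both returns over trajectories and evaluate the resulting series. The first stage treats the inner state as independent of the current outer state and command, which feedback does not generally allow. Their later work on safety [2] follows the same route, and we know of no other proof of the return bound.

A separate line of work compares the values of one policy in two Markov decision processes. It goes back to the simulation lemma of Kearns and Singh [3]. Luo et al. [4, Lemma 4.3] express the difference as a telescoping sum, following an idea of Kakade and Langford [5]. Lobel and Parr [6] find the tight form of the simulation lemma, with a two-state example that attains it.

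In this note we bring the telescoping idea of [4], [5] to the cascade problem. The idea is theirs, and we derive the instance we need in full. Here it removes the averaged kernel, the independence requirement and the trajectory distributions. It leaves only the discounted sum of the tracking errors, which satisfies a single linear inequality, so the stability recursion need not be solved either.

Section II describes the model. Section III states the bound and its exact relation to the one printed in [1]. Section IV gives an example that refutes the printed coefficients and shows that ours are optimal. The complete proof of the bound is Appendix A.

## II. Problem Statement

We use the setting of [1] and keep its numbering of the assumptions. The full system has state $(S_t,X_t)\in\mathcal S\times\mathcal X$, with $\mathcal X\subseteq\mathbb R^m$, input $(A_t,U_t)\in\mathcal A\times\mathcal U$, and transition kernel $\mathbb P_H$. The reduced-order model has state $S_t$, action $(A_t,X_t^\star)\in\mathcal A\times\mathcal X$, and kernel $\mathbb P_R$. All maps are measurable, and $\|\cdot\|$ is the Euclidean norm.

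In both systems a stationary policy draws $(A_t,X_t^\star)\sim\pi(\cdot\mid S_t)$. In the full system a controller then applies $U_t=K(X_t^\star,X_t)$. Write $\mathbb E_R$ and $\mathbb E_K$ for the expectations in the reduced and the deployed system. For $\gamma\in(0,1)$, the returns are

$$
V_j^\pi=\mathbb E_j\Big[\sum_{t\ge0}\gamma^t\, r(S_t,A_t,X_t^\star)\Big],\qquad j\in\{R,K\}. \tag{1}
$$

The reward is evaluated at the output of the policy, as in the proof in [1, Appendix C] and as stated explicitly in [2]. We discuss the alternative at the end of Section III. The case treated in [1] is $\pi=\pi_R^\star$, an optimal policy of the reduced model.

**Assumption 1.** There is $B>0$ with $|r|\le B$.

The next two assumptions describe the cascade.

**Assumption 2.** Under $\mathbb P_H$, the law of $X_{t+1}$ depends only on $(X_t,U_t)$.

**Assumption 3.** Under $\mathbb P_H$, the law of $S_{t+1}$ given $(S_t,X_t,A_t,U_t)$ is $\mathbb P_R(\cdot\mid S_t,A_t,X_t)$.

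The following two concern the initial state and the sensitivity of the outer dynamics.

**Assumption 4.** The state $S_0$ has the same law in both systems.

**Assumption 5.** For all $s,a,x,x'$,

$$
\|\mathbb P_R(\cdot\mid s,a,x)-\mathbb P_R(\cdot\mid s,a,x')\|_{TV}\le L\|x-x'\|.
$$

Here $\|\nu\|_{TV}=\sup_{|f|\le1}|\int f\,d\nu|$, which equals $\sum_s|\nu(s)|$ on a countable space. This is the normalization with which the assumption is applied in [1, Appendix A]. If total variation is defined as half this quantity, replace $L$ by $2L$ in Theorem 1.

## III. Transfer Guarantees

Two further assumptions control the inner loop. Let $P$ be a positive definite matrix with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Put $\rho=\sqrt{\lambda_{\max}/\lambda_{\min}}$ and $\|x\|_P=\sqrt{x^\top Px}$. The tracking errors in the two norms are

$$
e_t=\mathbb E_K\|X_t-X_t^\star\|,\qquad p_t=\mathbb E_K\|X_t-X_t^\star\|_P .
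$$

We take $e_0<\infty$, since otherwise there is nothing to bound.

**Assumption 6.** There are $\alpha\in(0,1)$ and $\beta>0$ such that $p_t\le\alpha p_{t-1}+\beta\,\mathbb E_K\|X_t^\star-X_{t-1}^\star\|_P$ for all $t\ge1$.

**Assumption 7.** There is $C>0$ such that $\mathbb E_K\|X_t^\star-X_{t-1}^\star\|_P\le C$ for all $t\ge1$.

**Theorem 1.** *Under Assumptions 1–7, every stationary policy $\pi$, and in particular $\pi_R^\star$, satisfies*

$$
(1-\gamma)\,|V_K^\pi-V_R^\pi|\le BL\,F, \tag{2}
$$

*where*

$$
F=\gamma e_0+\frac{\gamma^2}{1-\gamma\alpha}\left(\alpha\rho\,e_0+\frac{\beta C}{(1-\gamma)\sqrt{\lambda_{\min}}}\right). \tag{3}
$$

*Proof:* See Appendix A. ∎

The inequality printed in [1, Theorem 1] is (2) with $F$ replaced by

$$
\begin{aligned}
F_0&=\frac{\gamma^2}{1-\gamma\alpha}\left(\frac{\beta C}{1-\gamma}+\big(1+\alpha(\rho-\gamma)\big)e_0\right)\\
&=\gamma^2e_0+\frac{\gamma^2}{1-\gamma\alpha}\left(\alpha\rho\,e_0+\frac{\beta C}{1-\gamma}\right).
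\end{aligned} \tag{4}
$$

The expressions (3) and (4) differ in two places.

1. The first term of $F_0$ is $\gamma^2e_0$ instead of $\gamma e_0$. In [1, Appendix B], the series $\sum_{t\ge1}\gamma^t$ is evaluated as $\gamma^2/(1-\gamma)$ instead of $\gamma/(1-\gamma)$.
2. The last term of $F_0$ lacks the factor $1/\sqrt{\lambda_{\min}}$. Some such factor is needed, because the assumptions are unchanged when $(P,C)$ is replaced by $(c^2P,cC)$ for any $c>0$.

Section IV shows that each discrepancy alone makes the printed inequality false. The next result shows that correcting them gives up nothing that could have been proved.

**Proposition 1.** *Fix $B,\gamma,\alpha,\beta,C,P$ and $e_0$. For each $L>0$ there are a system and an optimal policy $\pi_R^\star$ satisfying Assumptions 1–7 with these data, such that*

$$
\lim_{L\to0}\ \frac{(1-\gamma)\,\big|V_K^{\pi_R^\star}-V_R^{\pi_R^\star}\big|}{BL}=F .
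$$

*Proof:* See Appendix B. ∎

Thus $F$ is the smallest function of $(\gamma,\alpha,\beta,C,P,e_0)$ for which (2) holds. For given values of these parameters, the printed inequality is valid for all systems if and only if $F_0\ge F$, and in that case it follows from Theorem 1. The qualitative conclusions of [1] are unaffected: faster tracking, a smaller initial error and a slower reference all improve the guarantee.

Finally, suppose that the deployed reward were evaluated at $X_t$ instead of $X_t^\star$. Then no bound proportional to $L$ could follow from Assumptions 1–7. To see this, let $\mathcal S$ be a single point, so that every $L>0$ is admissible. Take $r=-\min\{1,|x|\}$, $X_0=1$ and $X_{t+1}=X_t^\star$. The optimal command is $0$, and the two returns differ by $1$. If $r$ is also assumed $L_r$-Lipschitz in $x$, the change of convention moves $V_K^\pi$ by at most $L_r\sum_t\gamma^te_t$. By (10) below, (2) then holds with $BL+(1-\gamma)L_r/\gamma$ in place of $BL$.

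## IV. Worked Example

We build a system in which a tracking error can cause a permanent loss of reward. It adapts the two-state example of [6] by adding a clock and an inner loop. Let $u$ and $w$ be eigenvectors of $P$ for $\lambda_{\min}$ and $\lambda_{\max}$ respectively, scaled so that $\|u\|_P=1$ and $\|w\|=1$.

### A. Reduced-Order Model

The state is a pair $(n,\sigma)\in\{0,1,2,\dots\}\times\{1,-1\}$, starting at $(0,1)$, and the reward is $B\sigma$. The set $\mathcal A$ is a single point and $\mathcal X=\mathbb R^m$. At each step the clock $n$ increases by one. A negative sign stays negative. Under the action $x$, a positive sign turns negative with probability

$$
\min\{1,\tfrac L2\|x+nCu\|\}.
$$

This probability is $L/2$-Lipschitz in $x$, so Assumptions 1 and 5 hold. The policy that commands $-nCu$ never loses a positive sign. It is therefore optimal, and we take it as $\pi_R^\star$.

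### B. High-Order Model

The outer state starts at $(0,1)$ and moves as above, driven by $X_t$. The inner state starts at $X_0=e_0w$ and obeys $X_{t+1}=U_t$, with

$$
K(x^\star,x)=x^\star+\big(\alpha\|x-x^\star\|_P+(\beta-1)C\big)u .
$$

Assumptions 2–4 hold by construction. Since $X_t^\star=-tCu$, the inner trajectory is deterministic, and

$$
X_t-X_t^\star=(\alpha p_{t-1}+\beta C)\,u\qquad(t\ge1). \tag{5}
$$

Hence Assumptions 6 and 7 hold with equality. When $\beta=1$, the triangle inequality shows that this controller satisfies Assumption 6 for every reference sequence.

### C. Transfer and Evaluation

Put $q_t=\min\{1,Le_t/2\}$. After deployment, the sign flips between times $t$ and $t+1$ with probability $q_t\prod_{k<t}(1-q_k)$. Such a flip costs $2B\gamma^{t+1}/(1-\gamma)$. Therefore

$$
(1-\gamma)\big(V_R^{\pi_R^\star}-V_K^{\pi_R^\star}\big)=2B\sum_{t\ge0}\gamma^{t+1}q_t\prod_{k<t}(1-q_k). \tag{6}
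$$

Now take $m=1$, $B=\beta=1$, $L=2$ and $\gamma=\alpha=1/2$. In the first row of the table, $q_0=1$. In the second, $q_0=0$ and $q_1=1$. In both cases (6) has a single nonzero term.

| $P$ | $C$ | $e_0$ | Exact value of (6) | Printed bound $BLF_0$ | Corrected bound $BLF$ |
|---|---|---|---|---|---|
| $1$ | $1/16$ | $1$ | $1$ | $11/12$ | $17/12$ |
| $1/16$ | $1/4$ | $0$ | $1/2$ | $1/3$ | $4/3$ |

Both rows violate the printed bound. The first has $\lambda_{\min}=1$ and isolates the power of $\gamma$. The second has $e_0=0$ and isolates the factor $1/\sqrt{\lambda_{\min}}$.

## V. Conclusion

The transfer bound for cascade systems follows from two discounted sums, one of the Bellman equation and one of the stability inequality. The argument applies to general state spaces. It uses neither the optimality of the policy, nor Assumption 2, nor any independence between the inner and outer states. It also corrects two coefficients in [1] and gives the best possible bound of that form.

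## Appendix

### A. Proof of Theorem 1

*Step 1: sum the Bellman equation.* Let $v(s)$ be the return of $\pi$ in the reduced model started at $s$, and set

$$
g(s,a,x)=\int v(s')\,\mathbb P_R(ds'\mid s,a,x).
$$

Assumption 1 gives $|v|\le B/(1-\gamma)$. By Assumption 5, $g$ is therefore $BL/(1-\gamma)$-Lipschitz in $x$.

The Bellman equation says that $v(s)$ is the mean of $(r+\gamma g)(s,\cdot,\cdot)$ under $\pi(\cdot\mid s)$. The deployed system draws its commands from the same policy, so

$$
\mathbb E_K\,v(S_t)=\mathbb E_K\big[r(S_t,A_t,X_t^\star)+\gamma g(S_t,A_t,X_t^\star)\big]. \tag{7}
$$

By Assumption 3,

$$
\mathbb E_K\,v(S_{t+1})=\mathbb E_K\,g(S_t,A_t,X_t). \tag{8}
$$

Assumption 4 gives $V_R^\pi=\mathbb E_K\,v(S_0)$. Since $v$ is bounded, we may telescope and then substitute (7) and (8):

$$
\begin{aligned}
V_R^\pi&=\sum_{t\ge0}\gamma^t\,\mathbb E_K\big[v(S_t)-\gamma v(S_{t+1})\big]\\
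&=V_K^\pi+\sum_{t\ge0}\gamma^{t+1}\,\mathbb E_K\big[g(S_t,A_t,X_t^\star)-g(S_t,A_t,X_t)\big].
\end{aligned}
$$

The Lipschitz bound on $g$ now yields

$$
(1-\gamma)\,|V_K^\pi-V_R^\pi|\le BL\sum_{t\ge0}\gamma^{t+1}e_t. \tag{9}
$$

*Step 2: sum the stability inequality.* Assumptions 6 and 7 give $p_t\le\alpha p_{t-1}+\beta C$. In particular $p_t\le p_0+t\beta C$, so $W=\sum_{t\ge1}\gamma^tp_t$ is finite. Multiplying the recursion by $\gamma^t$ and summing over $t\ge1$ gives

$$
W\le\gamma\alpha(p_0+W)+\frac{\gamma\beta C}{1-\gamma},
\qquad\text{that is,}\qquad
W\le\frac{\gamma}{1-\gamma\alpha}\Big(\alpha p_0+\frac{\beta C}{1-\gamma}\Big).
$$

Since $e_t\le p_t/\sqrt{\lambda_{\min}}$ for $t\ge1$ and $p_0\le\sqrt{\lambda_{\max}}\,e_0$,

$$
\sum_{t\ge0}\gamma^{t+1}e_t\le\gamma e_0+\frac{\gamma W}{\sqrt{\lambda_{\min}}}\le F. \tag{10}
$$

Together, (9) and (10) give (2). ∎

### B. Proof of Proposition 1

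Take the system of Section IV, whose errors $e_t$ do not depend on $L$. The choice of $X_0$ gives $p_0=\sqrt{\lambda_{\max}}\,e_0$. For $t\ge1$, (5) gives $p_t=\alpha p_{t-1}+\beta C$ and $e_t=p_t/\sqrt{\lambda_{\min}}$. Both inequalities in (10) are therefore equalities, so $\sum_t\gamma^{t+1}e_t=F$.

Divide (6) by $BL$. The $t$-th term on the right lies between $0$ and $\gamma^{t+1}e_t$, and it tends to $\gamma^{t+1}e_t$ as $L\to0$. By dominated convergence, the sum tends to $F$. ∎
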